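# Selecting the scenarios lets early stopping compete with a clairvoyant

Claude

*Autonomous unpublished manuscript*

***Abstract*— Incremental scenario optimization collects scenarios until the complexity of the solution certifies a desired risk $\epsilon$. We compare its use of data, problem by problem, with that of a clairvoyant who knows the distribution and stops at the first time $\tau(v)$ at which some subset of the observed scenarios gives a solution with risk at most $v$. On some linear programs in $d$ variables, with $d$ large, keeping all the scenarios or restarting from fresh ones is worse than the clairvoyant by a factor of order $d/\ln(d/\epsilon)$. Selecting the scenarios removes this loss. For non-degenerate problems, a rule based on a "trimmed complexity" certifies risk $\epsilon$ and, with high probability, uses at most $\tau(\epsilon/10)$ scenarios plus a dimension-free additive term. When degeneracy is allowed, we determine the best possible coefficient of $\tau(v)$ for $\epsilon\le 1/2$ and $0<v\le\epsilon/(1+\epsilon)$. It equals $(1-v)\ln\frac1{1-\epsilon}$ divided by the binary relative entropy of $v$ with respect to $\epsilon$. Our schemes search over subsets, so they save data at the expense of computation.**

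***Index Terms*— scenario optimization, early stopping, oracle inequalities, randomized methods.**

## I. Introduction

Scenario optimization turns observations into constraints. Let $\delta_1,\delta_2,\dots$ be independent draws, called scenarios, from a probability space $(\Delta,\mathcal D,\mathbb P)$. For a finite set $S$ of indices, consider the program

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: }\ x\in\bigcap_{i\in S}\mathcal X_{\delta_i},\tag{1}$$

where the cost $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex. We write $x_S$ for its solution and $[N]=\{1,\dots,N\}$. The usual choice is $S=[N]$.

*Definition 1 (risk):* The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ⋆

A sample of order $(d+\ln(1/\beta))/\epsilon$ guarantees risk at most $\epsilon$ with confidence $1-\beta$, whatever $\mathbb P$ is [2]. Garatti, Carè and Campi [1] showed that one can often stop much earlier. Their incremental algorithm enlarges the sample until the complexity, that is, the number of support constraints, is small enough to certify the risk through the theory of [3]. It never drops a scenario, a feature that they present as avoiding waste. They also prove lower limits on its sample sizes.

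Those limits concern one algorithm, and the worst problem at each level of complexity. They leave open whether the algorithm is economical on the problem actually being solved. The observed scenarios might already contain a reliable decision that the full program fails to produce. We therefore ask: *once the data contain a reliable scenario solution, how many more observations are needed to find one and certify it?*

### A. The contribution of this paper

Let $\tau(v)$ be the first $N$ such that $V(x_S)\le v$ for some $S\subseteq[N]$. This is the time needed by a clairvoyant who knows $\mathbb P$ and picks the best subset. We prove three results.

(i) For large $d$, there is a non-degenerate linear program on which $\tau(\epsilon/10)$ is typically $O(\epsilon^{-1}\ln(d/\epsilon))$, while every scheme that solves (1) on a block of consecutive scenarios needs order $d/\epsilon$ of them (Theorem 1). This covers the algorithm of [1] and schemes that restart.

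(ii) On every non-degenerate problem, a modification of that algorithm certifies risk $\epsilon$ and, with probability $1-\gamma$, stops by time $\tau(\epsilon/10)+O(\epsilon^{-1}\ln\frac2{\beta\gamma})$ (Theorem 2). The coefficient of $\tau$ is one, which is optimal.

(iii) Without non-degeneracy, the optimal coefficient of $\tau(v)$ is

$$C(v,\epsilon)=\frac{(1-v)\ln\frac1{1-\epsilon}}{\mathrm{kl}(v\|\epsilon)},\qquad \mathrm{kl}(v\|\epsilon)=v\ln\frac v\epsilon+(1-v)\ln\frac{1-v}{1-\epsilon},\tag{2}$$

for $\epsilon\le1/2$ and $0<v\le\epsilon/(1+\epsilon)$ (Theorems 3 and 4). The lower bound applies even to schemes that know everything except $\mathbb P$.

Other sequential schemes alternate design and validation [4], [5], and the algorithm of [1] has been adapted to a class of non-convex programs in [6]. All of them solve programs on blocks of scenarios. Solutions that ignore some scenarios can be certified by sampling-and-discarding [7], [8] and by compression arguments [9], [10]. Recently, Calafiore [11] obtained the sharp one-shot bound at the observed complexity, together with bounds for discarded constraints.

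These works bound the risk of the solution produced by a given procedure. To our knowledge, none compares a procedure with the best of all $2^N$ subsets. The direct way to do so, hold-out validation with a union bound over the subsets, loses a factor of order $1/\epsilon$.

Our certificates are of a known type. One uses the random-sampling argument of Clarkson and Shor [12]. The other counts sets of violated constraints, in the spirit of [7], [8]. What is new is the comparison with $\tau$ and its optimality.

### B. Structure of the paper

Section II introduces the benchmark and proves a limit of block schemes. Section III treats non-degenerate problems, and Section IV the general case. Section V concludes. The proofs are in the Appendix.

## II. The clairvoyant benchmark

### A. Setting

The assumptions are those of [1]. Measurability is taken for granted, and $\Pr$ refers to the scenarios and to any auxiliary randomization.

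*Assumption 1 (existence and uniqueness):* For every finite $S$, including $S=\emptyset$, and all values of the scenarios, (1) has a solution. It is made unique, if necessary, by minimizing a fixed list of convex functions in succession. ⋆

An optimal point remains optimal when constraints that it satisfies are added. Hence

$$S\subseteq D\ \text{ and }\ x_S\in\mathcal X_{\delta_i}\ \ \forall i\in D\quad\Longrightarrow\quad x_D=x_S.\tag{3}$$

*Definition 2 (complexity):* An index $i\in S$ is of support if $x_{S\setminus\{i\}}\ne x_S$. The complexity $s_N^*$ is the number of support indices of $[N]$. ⋆

*Assumption 2 (non-degeneracy):* For every $N$, with probability one, the support indices of $[N]$ alone give the solution $x_{[N]}$. ⋆

*Algorithm 1 (from [1]):* Fix $N_0\le\dots\le N_d$. For $j=0,1,\dots,d$, extend the sample to size $N_j$. If $s^*_{N_j}\le j$, halt and return $x_{[N_j]}$. ⋆

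### B. Schemes and the clairvoyant time

Fix $\epsilon,\beta\in(0,1)$.

*Definition 3 (scheme):* A scheme observes the scenarios in order and halts at a possibly randomized stopping time $T$. It then returns $\hat x=x_S$ for some $S\subseteq[T]$ of its choice. It is *valid* for a problem if $\Pr\{T<\infty,\ V(\hat x)>\epsilon\}\le\beta$. ⋆

The decision $\hat x$ may violate some observed scenarios. Its cost never exceeds that of $x_{[T]}$.

*Definition 4 (clairvoyant time):* We set
$$\tau(v)=\min\{N\ge0:\ V(x_S)\le v\text{ for some }S\subseteq[N]\},$$
with $\min\emptyset=\infty$. ⋆

Every valid scheme satisfies $\Pr\{T<\tau(\epsilon)\}\le\beta$. We seek bounds in the opposite direction.

*Remark 1 (a margin is needed):* One has to compare with $\tau(v)$ for some $v<\epsilon$. To see this, minimize $\sum_hx_h$ over $[0,\infty)^d$. With probability $1-p$ a scenario imposes nothing. Otherwise it imposes $x_h\ge w$, with $(h,w)$ uniform on $[d]\times[0,1]$. This problem is non-degenerate, and $\tau(\epsilon)=0$ when $p=\epsilon$.

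Given $N$ and a small $\eta>0$, take instead $p=\epsilon+\eta/N$. For large $d$, every $S\subseteq[N]$ has $V(x_S)\ge p(1-N/d)>\epsilon$. The two laws of the first $N$ scenarios are within $\eta$ in total variation. A scheme valid for both therefore has $\Pr\{T\le N\}\le\beta+\eta$ even when $p=\epsilon$. ⋆

### C. Keeping everything, or restarting, can be wasteful

*Theorem 1:* Let $\epsilon\le1/4$ and let $k$ be an integer with $1\le k\le d/4$. There is a linear scenario program in $d$ variables, satisfying Assumptions 1 and 2, with the following properties.

(a) $\Pr\{\tau(v)>n\}\le 2k/(vn)$ for all $v>0$ and $n\ge1$.

(b) Let $N\le d/(16\epsilon)$, and let $\mathcal F$ be a family of at most $Q$ subsets of $[N]$, chosen independently of the scenarios. Then
$$\Pr\{V(x_S)\le\epsilon\text{ for some }S\in\mathcal F\}\le Q\,2^{-k/2}+e^{-d/40}.$$
⋆

Appendix A contains the proof.

Take $k=\lceil6\log_2(d/\epsilon)\rceil$, with $d$ large enough that $k\le d/4$. Let $\mathcal F$ consist of all blocks of consecutive indices, so that $Q\le(d/\epsilon)^2$. Any valid scheme that returns the solution of a block then satisfies

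$$\Pr\{T\le d/(16\epsilon)\}\le\beta+\epsilon/d+e^{-d/40}.$$

In contrast, (a) shows that $\tau(\epsilon/10)$ is typically $O(k/\epsilon)$. No choice of sample sizes or of stopping test repairs this gap. The data must be used to select the subset.

## III. Early stopping with the trimmed complexity

For $S\subseteq[N]$, let $r_N(S)$ be the number of indices $i\le N$ with $x_S\notin\mathcal X_{\delta_i}$.

*Definition 5 (trimmed complexity):* We set
$$t_N=\min_{S\subseteq[N]}\{|S|+2\,r_N(S)\}.$$
⋆

The scenarios that define the solution are charged one unit each, and the violated ones two. Under Assumption 2, choosing the support indices shows that $t_N\le s_N^*$. We use $t_N$ in place of $s^*_N$ in Algorithm 1.

*Algorithm 2:* For $j=0,1,2,\dots$:

1. Extend the sample to size $N_j=\left\lceil\frac2\epsilon\left(j+\ln\frac{(j+1)(j+2)}\beta\right)\right\rceil$.
2. If $t_{N_j}\le j$, halt and return $x_S$ for a set $S$ attaining $t_{N_j}$. ⋆

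*Theorem 2:* Under Assumption 1, Algorithm 2 is valid. If Assumption 2 also holds, then for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,

$$T\le\tau(\epsilon/10)+\frac K\epsilon\ln\frac2{\beta\gamma},\tag{4}$$

where $K$ is an absolute constant. ⋆

The same argument gives an oracle inequality for a data set of fixed size.

*Corollary 1:* Under Assumptions 1 and 2, let $N\ge1$ and let $\hat S$ attain $t_N$. With probability at least $1-\beta$,

$$V(x_{\hat S})\le10\min_{S\subseteq[N]}V(x_S)+\frac KN\ln\frac2\beta,$$

where $K$ is an absolute constant. ⋆

Both statements are proved in Appendix C, from three lemmas proved in Appendix B.

### A. The three estimates

The first lemma is a certificate that holds for all subsets at once.

*Lemma 1:* Under Assumption 1, for all $N,j\ge0$,
$$\Pr\{\exists S\subseteq[N]:\ |S|+2r_N(S)\le j,\ V(x_S)>\epsilon\}\le e^{\,j-\epsilon N/2}.$$
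⋆

The other two show that the clairvoyant's choice has a low score. Order the finite sets of positive integers by the value of $\sum_{i\in S}2^i$. When $\tau(v)<\infty$, let $S^\circ$ be the first set with $V(x_{S^\circ})\le v$. Then $\max S^\circ=\tau(v)$, where $\max\emptyset=0$.

For a finite set $I$, let $X_I$ count the indices $i\in I$ with $x_{S^\circ}\notin\mathcal X_{\delta_i}$. We put $X_I=0$ if $\tau(v)=\infty$. Although $S^\circ$ depends on the data, $X_I$ obeys the Chernoff bound of a decision fixed in advance.

*Lemma 2:* Under Assumption 1, let $I$ be a fixed finite set. If $j\ge1$, $v|I|\le2j$ and $0<\zeta\le1$, then
$$\Pr\{X_I\ge v|I|+\zeta j\}\le e^{-\zeta^2j/8}.$$
⋆

Non-degeneracy is needed only for the last estimate, which says that a reliable solution is necessarily simple.

*Lemma 3:* Under Assumptions 1 and 2, for all $N\ge0$ and real $k$,
$$\Pr\{\tau(v)\le N,\ |S^\circ|\ge k\}\le\exp(e\,vN-k).$$
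⋆

Thus, once $N\ge\tau(v)$, the score of $S^\circ$ is at most about $(e+2)vN$. Lemma 1 certifies scores up to about $\epsilon N/2$. The constant in Theorem 2 comes from $2(e+2)<10$.

*Remark 2 (the coefficient one is optimal):* At the end of Appendix A we give non-degenerate problems on which $\tau(\epsilon/10)$ is arbitrarily large in probability and, with probability close to one, equals $\tau(\epsilon)$. Since valid schemes satisfy $\Pr\{T<\tau(\epsilon)\}\le\beta$, the coefficient of $\tau$ in (4) cannot be lowered. ⋆

*Remark 3 (fully-supported problems):* Suppose that $s_N^*=\min\{N,d\}$ almost surely for all $N$. Sets of fewer than $d$ scenarios then have risk one, and Lemma 3 gives $\Pr\{\tau(\epsilon)\le N\}\le\exp(e\,\epsilon N-d)$. Here even the clairvoyant needs about $d/(e\epsilon)$ scenarios, so little can be gained over the classical design. ⋆

### B. Computational aspects

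The minimum in Definition 5 need not be found exactly. By Lemma 1, any set with score at most $j$ may be returned at stage $j$, however it was found.

A random search is available. Keep each scenario independently with probability $\rho=(\sqrt5-1)/2$, so that $1-\rho=\rho^2$. If $S$ has score at most $j$, the retained set contains $S$ and avoids the scenarios violated by $x_S$ with probability $\rho^{|S|+2r_N(S)}\ge\rho^j$. By (3), the retained set then has solution $x_S$, and its support indices lie in $S$. Under Assumption 2 these indices form a set with score at most $j$.

Hence $\lceil1.62^j\ln(1/\alpha)\rceil$ trials succeed with probability at least $1-\alpha$. This count is independent of $d$ and $N$, but exponential in $j$. Theorem 1(b) shows that exponential growth is unavoidable when the trial sets are drawn independently of the data.

The constant $K$ produced by our proof is very large, so (4) is informative only when $\epsilon\tau$ is large. Neither the algorithm nor its validity involves $K$. For large $j$, the sizes $N_j$ are about twice those of [1]. Under Assumptions 1 and 2, one can run Algorithms 1 and 2 on the same data, each with $\beta/2$, and accept whichever halts first.

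## IV. The exact price when degeneracy is allowed

Without Assumption 2, a reliable solution may need many scenarios for its description. We therefore measure how early it can be produced. For a finite $S$, let $m(S)$ be the number of indices $i\le\max S$ with $x_S\in\mathcal X_{\delta_i}$. Put

$$\Lambda=\ln\frac1{1-\epsilon},\qquad L=\lceil1/\epsilon\rceil.$$

*Algorithm 3:* For $j=1,2,\dots$:

1. Extend the sample to size $N=jL$.
2. Halt and return $x_S$ if some $S\subseteq[N]$, with $r=r_N(S)$, satisfies
$$r<\epsilon N\qquad\text{and}\qquad N\,\mathrm{kl}(r/N\,\|\,\epsilon)\ge\Lambda\,m(S)+\ln\frac{4j^3}\beta.\tag{5}$$
⋆

In (5), the freedom to choose among all subsets of the first $n$ scenarios is charged at most $\Lambda n\approx\epsilon n$. A union bound over those subsets would charge $n\ln2$. The algorithm does not depend on $v$.

*Theorem 3:* Under Assumption 1, Algorithm 3 is valid. Suppose further that $\epsilon\le1/2$, $0<v\le\epsilon/(1+\epsilon)$ and $\eta,\gamma\in(0,1)$. Then, with probability at least $1-\gamma$,

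$$T\le(1+\eta)\,C(v,\epsilon)\,\tau(v)+\frac K\epsilon\ln\frac2{\beta\gamma},\tag{6}$$

where $K$ depends only on $v/\epsilon$ and $\eta$. For $\epsilon\le1/2$ and $\epsilon/(1+\epsilon)<v<\epsilon$, the same holds with $C(v,\epsilon)/(1-v)$ in place of $C(v,\epsilon)$. ⋆

No scheme has a smaller coefficient than $C(v,\epsilon)$.

*Theorem 4:* Let $0<v<\epsilon<1$ and $\eta\in(0,1)$. For every sufficiently large $n$, there is a linear scenario program satisfying Assumption 1 with the following property. For every scheme that is valid for all $\mathbb P$, there is a $\mathbb P$ such that

$$\Pr\{\tau(v)\le n\}\ge1-\eta,\qquad\Pr\{T\le(1-\eta)\,C(v,\epsilon)\,n\}\le\beta+\eta.$$
⋆

Appendices D and E contain the proofs. The programs in Theorem 4 are degenerate, and their dimension is exponential in $n$. The scheme may know the program, $v$ and $n$.

For $\epsilon=0.05$, the coefficient is approximately $1.48$, $2.05$ and $6.25$ when $v=0.005$, $0.01$ and $0.025$, respectively. For fixed $\lambda=v/\epsilon\in(0,1)$,

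$$\lim_{\epsilon\to0}C(\lambda\epsilon,\epsilon)=\frac1{1-\lambda+\lambda\ln\lambda}.$$

Since $C(v,\epsilon)>1$, Theorem 2 is false without Assumption 2. Non-degeneracy is what allows certification at no cost to leading order.

*Remark 4:* Convexity enters Theorems 2 and 3 only through (3). They remain true for non-convex or infinite-dimensional programs whose solutions exist and are selected according to a fixed order of preference. ⋆

## V. Conclusions

Retaining every scenario can delay a reliable decision by a factor almost as large as the dimension. If the scenarios are selected, the number of observations can be brought within a constant factor of what a clairvoyant needs for a proportionally smaller risk, up to a dimension-free additive term.

Three questions remain open. We do not know the optimal coefficient for non-degenerate problems when $\epsilon/10<v<\epsilon$. For general problems with $\epsilon/(1+\epsilon)<v<\epsilon$, our bounds differ by the factor $1/(1-v)$. Finally, we do not know for which classes of programs the search over subsets can be made efficient.

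## Appendix

### A. Proof of Theorem 1

Let $H=d-2k\ge d/2$. The variables are $y,z\in[0,\infty)^k$ and $\theta\in[0,\infty)^H$, and the cost is
$$\sum_\ell y_\ell+d\sum_\ell z_\ell+\sum_h\theta_h.$$
A scenario $(\ell,u,\sigma,h,w)$ is uniform on $[k]\times[0,1]\times\{0,1\}\times[H]\times[0,1]$ and imposes

$$y_\ell\ge u,\qquad z_\ell\ge\sigma u,\qquad\theta_h\ge w\sum_{\ell'=1}^k(y_{\ell'}-z_{\ell'}).$$

We call $\ell$ its type and $h$ its class. It is *marked* if $\sigma=1$.

*The solution.* Given $S$, let $y^*_\ell$ be the largest $u$ of type $\ell$. Let $z^*_\ell$ be the largest marked $u$ of type $\ell$, and $w^*_h$ the largest $w$ of class $h$. Empty maxima are zero. Put $g=\sum_\ell(y^*_\ell-z^*_\ell)\ge0$ and $\theta^*_h=g\,w^*_h$.

Every feasible point has $y\ge y^*$, $z\ge z^*$ and $\theta_h\ge\theta^*_h-\|z-z^*\|_1$. Since $d>H$, the point $(y^*,z^*,\theta^*)$ is the unique solution.

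Almost surely, the values of $u$ and $w$ are positive and distinct. Consider the scenarios that attain the maxima $y^*_\ell$ and $z^*_\ell$ and, if $g>0$, the maxima $w^*_h$. Together they reproduce the solution. Removing any one of them changes $y^*$ or $z^*$, or else leaves $g$ fixed and changes $\theta^*$. Thus Assumption 2 holds.

*Part (a).* Let $S$ consist of the marked scenarios among the first $n$. Then $g=0$ and $V(x_S)=k^{-1}\sum_\ell(1-y^*_\ell)$. Moreover,

$$\mathbb E[1-y_\ell^*]=\int_0^1\Big(1-\frac s{2k}\Big)^n\mathrm ds\le\frac{2k}n.$$

Markov's inequality gives the claim.

*Part (b).* Fix $S\subseteq[N]$. If fewer than $k/2$ types occur in $S$, the risk exceeds $1/2$. Otherwise, $g=0$ requires the largest $u$ of each occurring type to be marked. Therefore
$$\Pr\{g=0,\ V(x_S)\le\epsilon\}\le2^{-k/2}.$$

Let $Y$ count the scenarios among the first $N$ with $w>1-4\epsilon$. Simultaneously for all $S\subseteq[N]$ with $g>0$,

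$$V(x_S)\ge\frac1H\sum_h(1-w^*_h)\ge4\epsilon\,\frac{H-Y}H.$$

The last quantity exceeds $\epsilon$ unless $Y\ge3H/4$. The variable $Y$ is binomial with mean $4\epsilon N\le H/2$, so

$$\Pr\{Y\ge3H/4\}\le(3/2)^{-3H/4}e^{H/4}\le e^{-H/20}\le e^{-d/40}.$$

A union bound over $\mathcal F$ for the case $g=0$ completes the proof. ■

*The example of Remark 2.* Take $k=1$, and let a scenario be marked exactly when $u>1-p$, where $0<p\le\epsilon/10$. The description of the solution and the proof of non-degeneracy are unchanged. Let $G$ be the index of the first marked scenario. It is geometric with mean $1/p$, and $V(x_{\{G\}})<p$.

Every nonempty $S\subseteq[G-1]$ has $g>0$, and hence risk at least $1-|S|/H$. The empty set has risk one. Thus $\tau(\epsilon)=\tau(\epsilon/10)=G$ whenever $G\le(1-\epsilon)H$. It suffices to take $p$ small and then $H$ large.

### B. Proofs of the lemmas

*Proof of Lemma 1:* We may assume $j\le\epsilon N/2$. Let $a=0.3$ and

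$$Z=\sum_{D\subseteq[N]}a^{|D|}\,(a^2)^{r_N(D)}\,(1-a)^{N-|D|-r_N(D)}\,\mathbf 1\{V(x_D)>\epsilon\}.$$

Given the scenarios in $D$, each of the others independently contributes $a^2$ with probability $V(x_D)$, and $1-a$ otherwise. Since $a^2<1-a$,

$$\mathbb EZ\le\sum_{D}a^{|D|}\big(a^2\epsilon+(1-a)(1-\epsilon)\big)^{N-|D|}=(1-0.61\,\epsilon)^N.$$

Suppose that $S$ is as in the lemma, and let $R$ be the set of indices in $[N]$ violated by $x_S$. By (3), every $D$ with $S\subseteq D\subseteq[N]\setminus R$ has $x_D=x_S$. Summing over these $D$ gives $Z\ge a^{|S|+2|R|}\ge a^j$.

Since $\ln(1/a)<1.22$, Markov's inequality bounds the probability by $e^{1.22(j-\epsilon N/2)}\le e^{j-\epsilon N/2}$. ■

*Proof of Lemma 2:* For $J\subseteq I$, let $S^J$ be the first set disjoint from $J$ whose solution has risk at most $v$, if there is one. It depends only on the scenarios outside $J$.

If $x_{S^\circ}$ violates all the scenarios in $J$, then $S^\circ$ is disjoint from $J$, and hence $S^\circ=S^J$. By independence, this event has probability at most $v^{|J|}$.

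We now expand the exponential, as in [13]. For $0<s\le1$,

$$\mathbb Ee^{sX_I}\le\sum_{J\subseteq I}(e^s-1)^{|J|}v^{|J|}\le e^{v|I|(e^s-1)}\le e^{v|I|(s+s^2)}.$$

The probability in the lemma is thus at most $e^{2js^2-s\zeta j}$. Take $s=\zeta/4$. ■

*Proof of Lemma 3:* Call $S$ *irreducible* if all its indices are of support. The set $S^\circ$ is irreducible, because its proper subsets precede it.

Let $F_i(u)=\Pr\{s_i^*=i,\ V(x_{[i]})\le u\}$. Under Assumption 2, almost surely exactly one irreducible subset of $[n]$ has a solution satisfying all $n$ constraints, namely the set of support indices. This gives the identity

$$\sum_{i=0}^n\binom ni\int_{[0,1]}(1-u)^{n-i}\,\mathrm dF_i(u)=1,\qquad n\ge0,$$

which is due to [3] and appears as equation (26) in [1]. Multiply it by $e^{-\mu}\mu^n/n!$ and sum over $n$ to obtain

$$\sum_{i\ge0}\frac{\mu^i}{i!}\int_{[0,1]} e^{-\mu u}\,\mathrm dF_i(u)=1.$$

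Take $\mu=eN$. Since $\binom Ni\le N^i/i!$,

$$\mathbb E\sum_{\substack{S\subseteq[N]\\\text{irreducible}}}e^{|S|-\mu V(x_S)}=\sum_i\binom Nie^i\int_{[0,1]} e^{-\mu u}\,\mathrm dF_i(u)\le1.$$

On the event in the lemma, the term $S=S^\circ$ is at least $\exp(k-e\,vN)$. Markov's inequality concludes the proof. ■

### C. Proofs of Theorem 2 and Corollary 1

By Lemma 1, stage $j$ returns a solution with risk above $\epsilon$ with probability at most $\beta/((j+1)(j+2))$. These bounds sum to $\beta$, which proves validity.

Now suppose that Assumption 2 holds, $j\ge1$ and $vN\le0.202\,j$. On the event $\tau(v)\le N$, we have two estimates.

- By Lemma 3, $|S^\circ|<0.56\,j$, except with probability $e^{-j/100}$.
- By Lemma 2 with $\zeta=0.018$, $r_N(S^\circ)<0.22\,j$, except with probability $e^{-c_0j}$, where $c_0=0.018^2/8$.

As $0.56+2\cdot0.22=1$, it follows that

$$\Pr\{\tau(v)\le N,\ t_N>j\}\le2e^{-c_0j}\qquad\text{whenever }vN\le0.202\,j.\tag{7}$$

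Choose an integer $j_0\ge1$, at most an absolute multiple of $\ln\frac2{\beta\gamma}$, such that

$$\sum_{j\ge j_0}2e^{-c_0j}\le\gamma,\qquad\ln\frac{2(j+1)(j+2)}\beta\le\frac j{100}\quad\text{for all }j\ge j_0.\tag{8}$$

*Theorem 2.* For $j\ge j_0$ we have $\epsilon N_j\le2.02\,j$, so (7) applies with $v=\epsilon/10$ and $N=N_j$. With probability at least $1-\gamma$, the algorithm therefore halts no later than the first $j\ge j_0$ with $N_j\ge\tau(\epsilon/10)$. Consecutive sample sizes differ by at most $6/\epsilon$. Hence

$$T\le\max\{\tau(\epsilon/10)+6/\epsilon,\ 2.02\,j_0/\epsilon\},$$

which implies (4). ■

*Corollary 1.* Take $\gamma=\beta/2$ in (8), and put $v_j=0.202\,j/N$. Apply Lemma 1 at level $10v_j$ for each $j\ge j_0$; there is nothing to prove when this level is at least one. By (8), the failure probabilities $e^{-j/100}$ sum to at most $\beta/2$.

Together with (7), this shows that, with probability at least $1-\beta$, for all $j\ge j_0$,

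$$\min_{S\subseteq[N]}V(x_S)\le v_j\ \Longrightarrow\ t_N\le j\ \Longrightarrow\ V(x_{\hat S})\le10v_j.$$

For the smallest $j\ge j_0$ satisfying the premise, $10v_j\le10\min_SV(x_S)+2.02\,j_0/N$. ■

### D. Proof of Theorem 3

We use $j\le\epsilon jL\le2j$. We also use the following consequence of convexity:

$$\mathrm{kl}(q\|\epsilon)\le(1-q/\epsilon)\Lambda,\qquad0\le q\le\epsilon.\tag{9}$$

*Validity.* Fix $j$, $N=jL$ and an integer $0\le r<\epsilon N$. Let $\bar m$ be the largest nonnegative integer that satisfies (5) in place of $m(S)$. If there is none, no set passes with this $r$. By (9), $\bar m<N-r/\epsilon$, that is, $r<\epsilon(N-\bar m)$.

For $R\subseteq[N]$ with $|R|=r$, let $D_R$ consist of the first $\bar m$ elements of $[N]\setminus R$. Suppose that $S$ passes the test and that $R$ is its set of violated indices. Since $m(S)\le\bar m$, we have $S\subseteq D_R$. Thus $x_S=x_{D_R}$ by (3).

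For a fixed $R$, condition on the scenarios in $D_R$. The probability that $x_{D_R}$ has risk above $\epsilon$ and violates exactly the indices in $R$ is at most

$$\sup_{\epsilon<u\le1}u^r(1-u)^{N-\bar m-r}=\epsilon^r(1-\epsilon)^{N-\bar m-r}.$$

The equality holds because this function of $u$ decreases beyond $r/(N-\bar m)<\epsilon$. Summing over $R$ gives at most

$$\binom Nr\epsilon^r(1-\epsilon)^{N-r}e^{\Lambda\bar m}\le e^{-N\mathrm{kl}(r/N\|\epsilon)+\Lambda\bar m}\le\frac\beta{4j^3}.$$

There are at most $2j$ values of $r$, and $\sum_{j\ge1}\beta/(2j^2)<\beta$. The algorithm is therefore valid.

*Stopping time.* Assume $\epsilon\le1/2$ and $0<v<\epsilon$. Write $C=C(v,\epsilon)$ and

$$\lambda=\frac v\epsilon,\qquad\kappa=\mathrm{kl}(v\|\epsilon),\qquad\omega=\ln\frac{\epsilon(1-v)}{v(1-\epsilon)}.$$

We need four elementary facts.

- We have $0<\omega\le\ln(2/\lambda)$, and $\omega\ge\Lambda$ exactly when $v\le\epsilon/(1+\epsilon)$.
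- By convexity, $\mathrm{kl}(q\|\epsilon)\ge\kappa-\omega(q-v)$ for all $q\in[0,1]$.
- The second derivative of $\mathrm{kl}(\cdot\|\epsilon)$ is at least $1/\epsilon$ on $(0,\epsilon]$. Hence $\kappa\ge(1-\lambda)^2\epsilon/2$.
- By (9) and $\Lambda\le2\epsilon$, we have $1\le C\le\Lambda/\kappa\le4/(1-\lambda)^2$.

Set

$$\zeta=\min\Big\{\frac{1-\lambda}2,\ \frac{\eta(1-\lambda)^2}{16\ln(2/\lambda)}\Big\}.$$

Choose an integer $j_0\ge1$ such that

$$\sum_{j\ge j_0}2(j+1)e^{-\zeta^2j/8}\le\gamma,\qquad\ln\frac{4j^3}\beta\le\frac{\eta(1-\lambda)^2j}8\quad\text{for all }j\ge j_0.$$

It can be taken at most a multiple of $\ln\frac2{\beta\gamma}$, the multiple depending only on $\lambda$ and $\eta$.

By Lemma 2, the following holds with probability at least $1-\gamma$. For all $j\ge j_0$ and $0\le i\le j$, both sets $I=[iL]$ and $I=[jL]\setminus[iL]$ satisfy $X_I\le v|I|+\zeta j$. We work on this event and assume $\tau(v)<\infty$, since otherwise (6) is trivial.

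Let $n$ be the least multiple of $L$ with $n\ge\tau(v)$. Consider a stage $j\ge j_0$ with $N=jL\ge n$. Put $A=X_{[n]}$ and $B=X_{[N]\setminus[n]}$. Then

$$r:=r_N(S^\circ)=A+B\le(\lambda+\zeta)\epsilon N<\epsilon N,\qquad m(S^\circ)\le n-A.$$

If $v\le\epsilon/(1+\epsilon)$, then

$$\begin{aligned}
N\,\mathrm{kl}(r/N\|\epsilon)-\Lambda m(S^\circ)
&\ge N\kappa-\omega(A+B-vN)-\Lambda(n-A)\\
&=N\kappa-\Lambda(1-v)n-(\omega-\Lambda)(A-vn)-\omega\big(B-v(N-n)\big)\\
&\ge N\kappa-\Lambda(1-v)n-2\omega\zeta j.
\end{aligned}$$

Since $N\kappa\ge(1-\lambda)^2j/2$, both $2\omega\zeta j$ and $\ln(4j^3/\beta)$ are at most $\eta N\kappa/4$. Thus $S^\circ$ satisfies (5) once $(1-\eta/2)N\kappa\ge\Lambda(1-v)n$. This holds when $N\ge(1+\eta)Cn$. Consequently,

$$T\le(1+\eta)C\,(\tau(v)+L)+(j_0+1)L.$$

As $L\le2/\epsilon$, this proves (6).

For $v>\epsilon/(1+\epsilon)$, use $m(S^\circ)\le n$ instead. The lower bound becomes $N\kappa-\Lambda n-\omega\zeta j$, and the same argument gives the coefficient $\Lambda/\kappa=C/(1-v)$. ■

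### E. Proof of Theorem 4

We hide one reliable design in a long catalogue of unreliable ones. Catalogue problems appear in [11, Example 2]. The change of measure below is the usual strong-converse argument [14].

Write $C=C(v,\epsilon)$. By continuity, there are $\epsilon'\in(\epsilon,1)$ and $\xi>0$ such that, with $\Lambda'=\ln\frac1{1-\epsilon'}$ and $\kappa'=\mathrm{kl}(v\|\epsilon')$,

$$(1-\eta)C(\kappa'+\xi)<(1-v-2\xi)\Lambda'.\tag{10}$$

Put

$$N=\lfloor(1-\eta)Cn\rfloor,\qquad M=\lfloor e^{(1-v-2\xi)\Lambda'n}\rfloor,\qquad d=M+2+\lceil ne^{\Lambda'N}\rceil.$$

Minimize $\sum_\ell\ell\,x_\ell$ over the probability simplex in $\mathbb R^d$. A scenario is a set $\delta\subseteq[d-1]$, and it imposes $x_\ell=0$ for all $\ell\in\delta$. The unique solution $x_S$ is the vertex $\mathbf e_\ell$, where $\ell$ is the smallest index outside $\bigcup_{i\in S}\delta_i$.

Under $\mathbb P_0$, the indices in $[d-1]$ belong to $\delta$ independently, each with probability $\epsilon'$. For $w\in[M]$, the law $\mathbb P_w$ is the same, except that $w$ belongs to $\delta$ with probability $v$. Under $\mathbb P_w$, the vertex $\mathbf e_w$ has risk $v$. Every other vertex except $\mathbf e_d$ has risk $\epsilon'>\epsilon$.

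All the $o(1)$ terms below refer to $n\to\infty$. They are uniform in $w$ and in the scheme.

*The clairvoyant.* Let $S$ consist of those among the first $n$ scenarios that omit $w$. Under $\mathbb P_w$, we have $|S|\ge(1-v-\xi)n$ with probability $1-o(1)$. Given such an $S$, the probability that some $\ell<w$ is omitted by all its members is at most
$$Me^{-(1-v-\xi)\Lambda'n}\le e^{-\xi\Lambda'n}.$$
Hence $x_S=\mathbf e_w$, and so $\tau(v)\le n$, with probability $1-o(1)$.

*The scheme.* Returning $\mathbf e_d$ by time $N$ requires the first $N$ scenarios to cover $[d-1]$. Under $\mathbb P_w$, this has probability at most
$$(1-e^{-\Lambda'N})^{d-2}\le e^{-n}.$$
Let $E_w=\{T\le N,\ \hat x=\mathbf e_w\}$. By validity,

$$\Pr\nolimits_w\{T\le N\}\le\beta+e^{-n}+\Pr\nolimits_w(E_w).\tag{11}$$

The events $E_w$ are disjoint. They depend only on the first $N$ scenarios and on the scheme's own randomization. In particular, some $w\in[M]$ has $\Pr_0(E_w)\le1/M$.

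Under $\mathbb P_w$, the log-likelihood ratio of the first $N$ scenarios with respect to $\mathbb P_0$ is a sum of $N$ independent terms. Their common law has mean $\kappa'$ and does not depend on $w$ or $n$. The sum is therefore at most $N(\kappa'+\xi)$ with probability $1-o(1)$. For the chosen $w$, it follows from (10) that

$$\Pr\nolimits_w(E_w)\le o(1)+\frac{e^{N(\kappa'+\xi)}}M=o(1).$$

Substituting in (11) proves the theorem with $\mathbb P=\mathbb P_w$. ■
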